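# UNIQUE SOLVABILITY OF ABSOLUTE VALUE EQUATIONS OVER PRODUCTS OF SECOND-ORDER CONES: AN EXACT TEST AND ITS COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $Ax+B|x|=b$ associated with second-order cones is known to have exactly one solution for every $b$ if $\sigma_{\min}(A)>\sigma_{\max}(B)$. We replace this hypothesis by one that is necessary and sufficient on every product of second-order cones. For rational data and any fixed number of cones, of arbitrary dimensions, it can be decided in polynomial time. Without a bound on the number of cones, the problem is complete for the universal theory of the reals. This holds even if $B=-I$, every cone has dimension three, and all but one of the singular values of $A$ exceed $1$. Under the exponential time hypothesis, the exponent in our running time has the optimal order of growth in the number of cones.

*2020 Mathematics Subject Classification.* 90C33, 15A18, 68Q17.

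*Key words and phrases.* Absolute value equation, second-order cone, unique solvability, singular value, quadratic map.

## 1. Introduction

This paper concerns the absolute value equations associated with second-order cones (SOCAVEs),

$$Ax-|x|=b \tag{1.1}$$

and, more generally,

$$Ax+B|x|=b, \tag{1.2}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute value, recalled in Section 2, is taken with respect to

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r},\qquad \mathcal K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}\mid \|x_2\|\le x_1\}.$$

We call the equation *uniquely solvable* if it has exactly one solution for every $b$.

When all $n_i=1$, one obtains the standard absolute value equation of Rohn [18]. In that setting, Mangasarian and Meyer [13] proved that (1.1) is uniquely solvable if $\sigma_{\min}(A)>1$. Exact conditions are also known [12, 14, 20]. They amount to the recognition of $P$-matrices, which is coNP-complete [6].

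For second-order cones, following work of Hu, Huang and Zhang [10], Miao, Hsu, Nguyen and Chen [16, Theorem 4.1] obtained unique solvability of (1.2) under the condition

$$\sigma_{\min}(A)>\sigma_{\max}(B). \tag{1.3}$$

This condition is easy to check but is not necessary. Once equality is allowed in it, there may be no solution, one solution or many [4, Remark 3.3].

Sharper results come from the globally uniquely solvable (GUS) property of linear complementarity problems. Gowda, Sznajder and Tao [8] characterized this property on symmetric cones by the $P$-property together with a commutation condition on the solutions for all right-hand sides. For a single second-order cone, Yang and Yuan [21] gave a characterization in terms of linear algebra. Miao and Chen [15] studied matrix forms of the $P$-property and their consequences for (1.1). We know of no published exact polynomial-time test for two or more cones of arbitrary dimensions, nor of a determination of the complexity for general products.

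We settle both questions. Let $s$ be the number of factors with $n_i\ge3$, let $p$ be the total dimension of the other factors, and let $L$ be the bit length of the rational input.

* Unique solvability is equivalent to an explicit condition involving six quadratic forms per cone (Theorem 3.2). The sufficiency of (1.3) is a special case.
* The condition can be decided in time $4^p\,n^{O(s)}L^{O(1)}$, which is polynomial for fixed $r$. The same method computes the best Lipschitz constant of the solution map to any precision (Theorem 4.2).
* If $A$ is nonsingular, $\|A^{-1}B\|\le1$, and $k$ singular values of $A^{-1}B$ equal $1$, then time $2^{O(k)}L^{O(1)}$ suffices for any number of cones (Theorem 4.3).
* The problem is coNP-complete for each fixed $s$ and $\forall\mathbb R$-complete in general, even for (1.1) with only one singular value violating (1.3). Under the exponential time hypothesis, none of the exponents above can be made sublinear in $s$, $p$ or $k$, respectively (Theorem 5.4).

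The algorithm relies on the tractability of systems with few quadratic forms. This was discovered by Barvinok [1] and extended by Grigoriev and Pasechnik [9]; Bienstock [3] applied it to quadratic programming. Our part is the reduction of unique solvability to such a system, together with the lower bounds.

We end the introduction with notation. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $x^1,\dots,x^r$ are the blocks of $x\in\mathbb R^n$. Running times count bit operations. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements. ETH stands for the exponential time hypothesis [11].

## 2. Preliminaries

Let $x_+$ and $x_-$ be the projections of $x$ and $-x$ onto $\mathcal K$. Then

$$x=x_+-x_-,\qquad |x|=x_++x_-,$$

and this absolute value agrees with the Jordan algebraic one, $(x\circ x)^{1/2}$; see [16, Section 2]. By Moreau's decomposition, the pairs $(x_+,x_-)$ are exactly the orthogonal pairs in $\mathcal K\times\mathcal K$.

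On a single factor $\mathbb R^m$, put

$$J=\operatorname{diag}(1,-1,\dots,-1),\qquad [a,a']=a^TJa',\qquad \det a=[a,a].$$

We have $\det a\ge0$ if and only if $a\in\mathcal K^m\cup-\mathcal K^m$. Also $J\mathcal K^m=\mathcal K^m$, and $[a,a']\ge0$ for $a,a'\in\mathcal K^m$. The next facts are standard.

**Lemma 2.1.**

(a) *If $\det a>0$, then $[\cdot,\cdot]$ is negative definite on $\{h\mid[a,h]=0\}$.*

(b) *If $a,a'\in\mathcal K^m$ are linearly independent, then $[a,a']^2>\det a\,\det a'$.*

(c) *The set $\mathcal C=\{(x_+,Jx_-)\mid x\in\mathbb R^m\}$ equals*
$$\{(\alpha a,\beta a)\mid a\in\mathcal K^m,\ \alpha,\beta\ge0,\ \alpha\beta\det a=0\}.$$

*Proof.* (a) One of $\pm Ja$ is interior to $\mathcal K^m$, so the hyperplane meets $\mathcal K^m\cup-\mathcal K^m$ only at $0$.

(b) The vector $a+a'$ is interior to $\mathcal K^m$. By (a), the form has signature $(1,1)$ on the span of $a,a'$. Hence its Gram determinant is negative.

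(c) The set $\mathcal C$ consists of the pairs in $\mathcal K^m\times\mathcal K^m$ that are orthogonal for $[\cdot,\cdot]$. By (b), such a pair is linearly dependent, and the description follows. □

**Lemma 2.2** ([9, Theorem 1.2]). *Let $Q:\mathbb R^N\to\mathbb R^h$ have integer polynomial components of degree at most two. Let $P$ be an integer polynomial of degree at most $d$ in $h$ variables, and let $\tau$ be the total bit length of these data. In time $(dN)^{O(h)}\tau^{O(1)}$, one can compute real univariate representations of a finite subset of $\{X\mid P(Q(X))=0\}$ that meets each of its connected components.*

The sign of a rational linear form at such a point can be found in time polynomial in the sizes of the form and the representation [2, Chapter 10].

## 3. An exact condition for unique solvability

We first determine all possible increments of the pair $(x_+,x_-)$. Define

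$$\mathcal D_m=\{(x_+-y_+,\ x_--y_-)\mid x,y\in\mathbb R^m\}.$$

**Lemma 3.1.** *A pair $(u,v)$ belongs to $\mathcal D_m$ if and only if $\langle u,v\rangle\le0$ and one of the following holds:*

(i) *$u$ and $Jv$ are linearly dependent;*

(ii) *$0\le\det u\,\det v<\langle u,v\rangle^2$.*

*The closure of $\mathcal D_m$ is*

$$\overline{\mathcal D}_m=\{(u,v)\mid \langle u,v\rangle\le0,\ \ 0\le\det u\,\det v\le\langle u,v\rangle^2\}. \tag{3.1}$$

*Proof.* Put $w=Jv$, so that $\langle u,v\rangle=[u,w]$ and $\det v=\det w$. Membership in $\mathcal D_m$ means $(u,w)\in\mathcal C-\mathcal C$. This set is invariant under negation and under exchange of $u$ and $w$.

*Necessity.* By Lemma 2.1(c), write
$$u=\alpha a-\alpha'a',\qquad w=\beta a-\beta'a'.$$
Then $[u,w]=-(\alpha\beta'+\alpha'\beta)[a,a']\le0$. If $u,w$ are independent, then so are $a,a'$, and
$$[u,w]^2-\det u\det w=(\alpha\beta'-\alpha'\beta)^2\big([a,a']^2-\det a\det a'\big)>0.$$
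It remains to see that $\det u\det w\ge0$. We have
$$\det u=\alpha^2\det a+\alpha'^2\det a'-2\alpha\alpha'[a,a'].$$
If this is positive, one of its first two terms is positive, say the first. Then $\beta=0$, so $\det w=\beta'^2\det a'\ge0$. In the same way, $\det w>0$ implies $\det u\ge0$.

*Sufficiency.* The set $\mathcal C-\mathcal C$ contains all pairs $(u,0)$ and $(0,w)$, as well as $\pm(\mathcal K^m\times-\mathcal K^m)$.

Assume (i), with $u\ne0$ and $w=\sigma u\ne0$. Then $\sigma\det u\le0$. If $\sigma<0$, the pair lies in $\pm(\mathcal K^m\times-\mathcal K^m)$. If $\sigma>0$, then $\det u\le0$, so $\det u_+=\det u_-=0$ and
$$(u,w)=(u_+,\sigma u_+)-(u_-,\sigma u_-)\in\mathcal C-\mathcal C.$$

Now assume (ii), so that $[u,w]<0$. If both determinants are positive, the pair again lies in $\pm(\mathcal K^m\times-\mathcal K^m)$.

If one determinant vanishes, the symmetries allow us to assume $\det w=0$ and $c:=-w\in\mathcal K^m$. For large $\alpha>0$, the vector $a=u+\alpha c$ has positive first coordinate and $\det a=\det u+2\alpha[u,c]>0$. Therefore $(u,w)=(a,0)-(\alpha c,c)\in\mathcal C-\mathcal C$.

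If both determinants are negative, the polynomial $t\mapsto\det(w-tu)$ has two distinct positive roots $\sigma,\sigma'$. Set
$$a=\frac{w-\sigma'u}{\sigma-\sigma'},\qquad a'=\frac{w-\sigma u}{\sigma-\sigma'}.$$
Then $\det a=\det a'=0$ and $(u,w)=(a,\sigma a)-(a',\sigma'a')$. Since $2[a,a']=-\det u>0$, the vectors $a,a'$ lie both in $\mathcal K^m$ or both in $-\mathcal K^m$. In either case $(u,w)\in\mathcal C-\mathcal C$.

*Closure.* The right side of (3.1) is closed and contains $\mathcal D_m$. At any of its points outside $\mathcal D_m$, the vectors $u,w$ are independent and $\det u\det w=[u,w]^2$.

If $[u,w]=0$, we may assume $\det u=0$. Then $(u,v-\varepsilon u)\in\mathcal D_m$ for every $\varepsilon>0$.

If $[u,w]<0$, then $\det u\ne0$, and we can write $w=\sigma u+c$ with $c\neq0$ and $[u,c]=0$. The identity
$$[u,w]^2-\det u\det w=-\det u\det c$$
gives $\det c=0$, so $\det u<0$ by Lemma 2.1(a). The form is nondegenerate on $\{h\mid[u,h]=0\}$, so this hyperplane contains an $h$ with $[c,h]>0$. For small $\varepsilon>0$ we have $\det(c+\varepsilon h)>0$. Replacing $w$ by $w+\varepsilon h$ thus gives a pair satisfying (ii), with $[u,w]$ unchanged. □

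Let $\mathcal D$ be the set of $(u,v)\in\mathbb R^n\times\mathbb R^n$ with $(u^i,v^i)\in\mathcal D_{n_i}$ for all $i$. Put

$$F(x)=Ax+B|x|,\qquad \nu(A,B)=\inf_{x\ne y}\frac{\|F(x)-F(y)\|}{\|x-y\|}.$$

**Theorem 3.2.** *For every product $\mathcal K$ of second-order cones, the following hold.*

(a) *The SOCAVE (1.2) is uniquely solvable if and only if no nonzero $(u,v)\in\mathcal D$ satisfies*
$$(A+B)u=(A-B)v. \tag{3.2}$$

(b) *We have*
$$\nu(A,B)=\min\{\|(A+B)u-(A-B)v\|\mid (u,v)\in\overline{\mathcal D},\ \|u-v\|=1\}.$$
*This number is positive if and only if (1.2) is uniquely solvable with a Lipschitz solution map. The best Lipschitz constant is then $1/\nu(A,B)$.*

*Proof.* (a) For $u=x_+-y_+$ and $v=x_--y_-$, we have
$$x-y=u-v,\qquad F(x)-F(y)=(A+B)u-(A-B)v. \tag{3.3}$$
Moreover, $(u,v)=0$ exactly when $x=y$. The stated condition therefore says that $F$ is injective.

If $F$ is injective, its image is open by invariance of domain. Also, $F$ is positively homogeneous and vanishes only at $0$, so $\|F(x)\|\ge c\|x\|$ for some $c>0$. Hence the image is closed, and it equals $\mathbb R^n$.

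(b) The formula follows from (3.3) by homogeneity. The minimum is attained because $\|u\|^2+\|v\|^2\le\|u-v\|^2$ on $\overline{\mathcal D}$. The other assertions hold because an injective $F$ is bijective. □

**Corollary 3.3.** *Suppose that $A$ is nonsingular and $C=-A^{-1}B$ satisfies $\|C\|\le1$. Then (1.2) fails to be uniquely solvable if and only if, for some nonzero $e\in\ker(I-C^TC)$, the vectors $u=(I+C)e$ and $v=(I-C)e$ satisfy*

$$\langle u^i,v^i\rangle=0,\qquad \operatorname{rank}\,(u^i\ \ Jv^i)\le1\qquad(i=1,\dots,r). \tag{3.4}$$

*Proof.* The solutions of (3.2) are the pairs $((I+C)e,(I-C)e)$ with $e\in\mathbb R^n$. For them,
$$\sum_i\langle u^i,v^i\rangle=\|e\|^2-\|Ce\|^2\ge0.$$
On $\mathcal D$ every summand is nonpositive. Thus all summands vanish and $e\in\ker(I-C^TC)$. When $\langle u^i,v^i\rangle=0$, membership in $\mathcal D_{n_i}$ is equivalent to case (i) of Lemma 3.1. □

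**Remark 3.4.** Under (1.3) the kernel in Corollary 3.3 is trivial, and we recover [16, Theorem 4.1]. The corollary is an explicit form of the equivalence of the $P$- and GUS-properties for monotone maps [8]. For $\mathcal K=\mathbb R^n_+$, Theorem 3.2(a) is the classical sign reversal criterion [7].

**Example 3.5.** On $\mathcal K^3$, take $A=I$ and $B=\operatorname{diag}(0,R)$, with $R$ any skew-symmetric $2\times2$ matrix. Let $(u,v)\in\overline{\mathcal D}_3$ satisfy (3.2), and put $e=u+v=(e_1,e_2)\in\mathbb R\times\mathbb R^2$. From $u-v=(0,-Re_2)$ we get
$$\det u=\det v=\langle u,v\rangle-\tfrac12\|e_2\|^2.$$
By (3.1), $\langle u,v\rangle\le-|\det u|$. Hence $e_2=0$ and $u=v$. It follows that $\nu(I,B)>0$, however large $\|B\|$ is.

## 4. Deciding unique solvability

From now on $A$ and $B$ are rational. The number of quadratic forms in Lemma 3.1 does not depend on $m$, which allows us to apply Lemma 2.2.

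**Lemma 4.1.** *Let $t\ge0$ be rational, with its bit length included in $L$, and let $\mathcal E$ be $\mathcal D$ or $\overline{\mathcal D}$. The feasibility of*

$$(u,v)\in\mathcal E,\qquad \|u-v\|=1,\qquad \|(A+B)u-(A-B)v\|\le t \tag{4.1}$$

*can be decided in time $4^p\,n^{O(s)}L^{O(1)}$. For fixed $s$, this feasibility problem belongs to NP.*

*Proof.* Consider a block with $n_i\ge3$. Introduce three real variables $\alpha_i,\beta_i,\gamma_i$, and abbreviate
$$c_i=\langle u^i,v^i\rangle,\qquad \pi_i=\det u^i\det v^i,\qquad G_i=\|u^i\|^2\|v^i\|^2-\langle u^i,Jv^i\rangle^2.$$
Note that $G_i=0$ exactly when $u^i,Jv^i$ are dependent. If $\mathcal E=\mathcal D$, set
$$P_i=(c_i+\alpha_i^2)^2+G_i^2\Big[(\pi_i-\beta_i^2)^2+\big(\gamma_i^2(c_i^2-\pi_i)-1\big)^2\Big].$$
If $\mathcal E=\overline{\mathcal D}$, set
$$P_i=(c_i+\alpha_i^2)^2+(\pi_i-\beta_i^2)^2+(c_i^2-\pi_i-\gamma_i^2)^2.$$
By Lemma 3.1, the condition on block $i$ holds if and only if $P_i=0$ for some $\alpha_i,\beta_i,\gamma_i$. In both cases $P_i$ is a nonnegative polynomial of degree at most $12$ in the nine quantities
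$$\|u^i\|^2,\ \ \|v^i\|^2,\ \ \langle u^i,v^i\rangle,\ \ \langle u^i,Jv^i\rangle,\ \ \det u^i,\ \ \det v^i,\ \ \alpha_i,\ \ \beta_i,\ \ \gamma_i.$$

For the other blocks, $\mathcal D_1=\{(u,v)\mid uv\le0\}$. Since $\mathcal K^2$ is a rotated quadrant, $\mathcal D_2$ is given by
$$(u_1+u_2)(v_1+v_2)\le0,\qquad (u_1-u_2)(v_1-v_2)\le0.$$
These sets are closed. For either choice of $\mathcal E$, the blocks with $n_i\le2$ therefore impose conditions

$$\lambda_{2j-1}\lambda_{2j}\le0\qquad(j=1,\dots,p), \tag{4.2}$$

where the $\lambda_j$ are linear forms in $(u,v)$.

Introduce one more variable $\zeta$. For $I\subseteq\{1,\dots,2p\}$, let $Z_I$ be the real zero set of
$$\sum_{n_i\ge3}P_i+\big(\|u-v\|^2-1\big)^2+\big(\|(A+B)u-(A-B)v\|^2+\zeta^2-t^2\big)^2+\Big(\sum_{j\in I}\lambda_j^2\Big)^2.$$
Then (4.1) is feasible if and only if some point of $Z_\emptyset$ satisfies (4.2).

We claim that, in this case, (4.2) holds on an entire connected component of some $Z_I$. Among the points of $Z_\emptyset$ satisfying (4.2), choose $X$ so that $I=\{j\mid\lambda_j(X)=0\}$ is maximal under inclusion. Let $\Omega$ be the component of $Z_I$ containing $X$. Let $\Omega'\subseteq\Omega$ consist of the points at which every $\lambda_j$, $j\notin I$, has the same strict sign as at $X$.

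The set $\Omega'$ is open in $\Omega$, and (4.2) holds on it. A limit point of $\Omega'$ in $\Omega$ also satisfies (4.2). By maximality, no further $\lambda_j$ vanishes there, so the point belongs to $\Omega'$. Thus $\Omega'=\Omega$, which proves the claim.

It now suffices to sample every component of every $Z_I$ and to test (4.2) at the sample points. After clearing denominators, $Z_I$ has the form required in Lemma 2.2, with
$$N=2n+3s+1,\qquad h=9s+3,\qquad d=12.$$
Each of the $4^p$ sets is processed in time $n^{O(s)}L^{O(1)}$. For fixed $s$, a successful set $I$ is a certificate of feasibility that can be verified in polynomial time. □

**Theorem 4.2.** *Let $A,B$ be rational.*

(a) *Unique solvability of the SOCAVE (1.2) can be decided in time $4^p\,n^{O(s)}L^{O(1)}$. In particular, it can be decided in polynomial time for each fixed number of cones. For each fixed $s$, the problem belongs to coNP.*

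(b) *Within the same time, one can decide whether $\nu(A,B)>0$. An approximation of $\nu(A,B)$ with error at most $2^{-j}$ can be computed in time $4^p\,n^{O(s)}(L+j)^{O(1)}$.*

*Proof.* (a) A nonzero pair in $\mathcal D$ has $u\ne v$. By Theorem 3.2(a) and homogeneity, unique solvability fails exactly when (4.1) is feasible for $\mathcal E=\mathcal D$ and $t=0$. Apply Lemma 4.1, and note that $s\le r$ and $p\le2r$.

(b) By Theorem 3.2(b), $\nu(A,B)\le t$ exactly when (4.1) is feasible for $\mathcal E=\overline{\mathcal D}$. Take $t=0$ for the first assertion. For the second, use bisection, starting from a rational upper bound for $\|A\|+\|B\|$. □

On the boundary of the norm condition, a different parameter controls the cost.

**Theorem 4.3.** *Let $A,B$ be rational, with $A$ nonsingular and $\|A^{-1}B\|\le1$. Let $k$ be the number of singular values of $A^{-1}B$ equal to $1$. For any number of cones, unique solvability of (1.2) can be decided in time $2^{O(k)}L^{O(1)}$.*

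*Proof.* Compute a rational basis of the kernel in Corollary 3.3, and let $\xi\in\mathbb R^k$ be the coordinates of $e$. Writing the rank conditions by $2\times2$ minors turns (3.4) into $O(n^2)$ homogeneous quadratic equations in $\xi$. Add the squares of their left sides to $(\|\xi\|^2-1)^2$. Unique solvability fails exactly when the resulting quartic has a real zero. For a polynomial of fixed degree in $k$ variables and of bit length $\tau$, this can be decided in time $2^{O(k)}\tau^{O(1)}$ [17]. □

## 5. The complexity at the singular value threshold

We now show that the dependence on $s$, $p$ and $k$ is unavoidable under ETH, even when (1.3) only just fails. Fix a rational $\delta\in(0,1)$, and consider two classes of rational matrices $A$:

* **Class I:** every singular value of $A$ is $1$ or $2$.
* **Class II:** one singular value of $A$ lies in $(1-\delta,1)$, and the other $n-1$ exceed $1$.

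All reductions pass through the following systems.

**Definition 5.1.** A *norm system* in $z\in\mathbb R^k$ is a list of equations

$$\|g_i(z)\|=|\ell_i(z)|\qquad(i=1,\dots,h), \tag{5.1}$$

where $g_i:\mathbb R^k\to\mathbb R^{m_i-1}$ and $\ell_i:\mathbb R^k\to\mathbb R$ are rational linear maps and $m_i\ge2$. It comes with rational weights $c_i\ge0$ such that the form
$$q(z)=\sum_i c_i\big(\|g_i(z)\|^2-\ell_i(z)^2\big)$$
has $k-1$ positive eigenvalues and one negative eigenvalue.

**Lemma 5.2.** *Given a norm system, let $\mathcal K=\prod_{i=1}^h(\mathcal K^{m_i}\times\mathcal K^{m_i})$. In each of Classes I and II, one can construct in polynomial time a matrix for which (1.1) is uniquely solvable if and only if (5.1) has no nonzero solution. For the matrix in Class I, the singular value $1$ has multiplicity $k$.*

*Proof.* *Class I.* Define
$$d(z)=\big((0,g_i(z)),\ (\ell_i(z),0)\big)_{i=1}^h.$$
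This linear map is injective because $q$ is nondegenerate. Let $\Pi$ be the orthogonal projector onto its range; it is rational and computable in polynomial time. Let $S$ exchange the two blocks in every pair, and put
$$A=S(2I-\Pi).$$
The singular values of $A$ are as required.

For $B=-I$, the solutions of (3.2) are $u=\frac12(A+I)d$ and $v=\frac12(A-I)d$, with $d\in\mathbb R^n$. They satisfy

$$4\langle u,v\rangle=\|Ad\|^2-\|d\|^2=3\|(I-\Pi)d\|^2. \tag{5.2}$$

If $d=d(z)$, then $Ad=Sd$, and the $i$th pairs of blocks of $u$ and $v$ are

$$\tfrac12\big((\ell_i,g_i),(\ell_i,g_i)\big)\qquad\text{and}\qquad \tfrac12\big((\ell_i,-g_i),(-\ell_i,g_i)\big). \tag{5.3}$$

If $(u,v)\in\mathcal D$, then (5.2) forces $d=d(z)$ for some $z$, and it forces every blockwise inner product to vanish. By (5.3), $z$ solves (5.1). Conversely, if $z$ solves (5.1), each block in (5.3) has zero inner product and satisfies case (i) of Lemma 3.1. Theorem 3.2(a) gives the equivalence.

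*Class II.* The matrix $A+I$ is nonsingular. Indeed, $Ad=-d$ implies $d=d(z)$ by (5.2), and then $Sd=-d$ gives $d=0$. Put $M=(A-I)(A+I)^{-1}$, so that (3.2) reads $v=Mu$ and $A=2(I-M)^{-1}-I$.

Let $\Gamma$ act as $0$ on the first block of the $i$th pair and as $c_iI$ on the second. For $\varepsilon>0$, define
$$M_\varepsilon=(I+\varepsilon\Gamma)M,\qquad A_\varepsilon=2(I-M_\varepsilon)^{-1}-I.$$
We have $\|(I-M)^{-1}\|=\frac12\|A+I\|\le\frac32$. Hence, if $\varepsilon\|\Gamma M\|\le\frac13$, the matrix $A_\varepsilon$ is well defined and

$$\|A_\varepsilon-A\|\le9\varepsilon\|\Gamma M\|. \tag{5.4}$$

For $A_\varepsilon$, equation (3.2) reads $v=M_\varepsilon u$. By Lemma 3.1, multiplying the blocks of $v$ by positive scalars does not affect membership in $\mathcal D$. Thus (1.1) is uniquely solvable for $A_\varepsilon$ exactly when it is for $A$.

It remains to locate the singular values. Let $H_\varepsilon$ be the symmetric part of $M_\varepsilon$. For $d=(I-M_\varepsilon)u$,
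$$\|A_\varepsilon d\|^2-\|d\|^2=4u^TH_\varepsilon u,$$
so $A_\varepsilon^TA_\varepsilon-I$ has the inertia of $H_\varepsilon$. By (5.2), $H_0$ is positive semidefinite, and its kernel consists of the vectors $u$ in (5.3). On this kernel, $u^T\Gamma Mu=q(z)/4$. The Schur complement of $H_\varepsilon$ onto the kernel is therefore $\varepsilon q/4+O(\varepsilon^2)$. For small $\varepsilon>0$, it follows that $H_\varepsilon$ has $n-1$ positive eigenvalues and one negative eigenvalue.

Finally, the determinant of $H_\varepsilon$ is a nonzero rational polynomial in $\varepsilon$, computable in polynomial time. Cauchy's root bound gives a rational $\varepsilon_0>0$ of polynomial bit length such that it has no root in $(0,\varepsilon_0]$. The inertia is constant on this interval. Choose $\varepsilon$ in it, of polynomial bit length, with $9\varepsilon\|\Gamma M\|<\delta$. By (5.4), $A_\varepsilon$ belongs to Class II. □

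**Lemma 5.3.** *Each of the following problems reduces in polynomial time to the existence of a nonzero solution of a norm system of the stated shape.*

(a) *Whether given integer polynomials of degree at most two have a common zero in the closed unit ball. Here all $m_i=3$.*

(b) *Whether a graph on $N$ vertices has a clique of size $\kappa$, where $2\le\kappa\le N$. Here $h=3\kappa+4$ and all $m_i\ge3$.*

(c) *Whether a 3-CNF formula with $N$ variables and $N'$ clauses is satisfiable. Here all $m_i=2$ and $h,k=O(N+N')$.*

*Proof.* (a) Denote the variables by $\xi$. Homogenize the polynomials to degree two with a variable $\xi_0$, and add the form $\xi_0^2-\|\xi\|^2-\eta^2$. The resulting quadratic forms in $z=(\xi_0,\xi,\eta)$ have a nonzero common zero exactly when the original system has a zero in the ball.

Write each form $Q$ as $4Q(z)=\|Uz\|^2-\|Vz\|^2$, with integer matrices $U,V$ of polynomial size. To do so, use $4z_az_b=(z_a+z_b)^2-(z_a-z_b)^2$ and expand the coefficients in binary; every power of two is a square or a sum of two equal squares. Replace $Q(z)=0$ by
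$$\|Uz\|=|y|,\qquad \|Vz\|=|y|,$$
with a new variable $y$.

Next, split each equation $\|(f_1,\dots,f_j)\|=|y|$ into a chain
$$\|(f_1,f_2)\|=|y_2|,\quad \|(y_2,f_3)\|=|y_3|,\quad\dots,\quad \|(y_{j-1},f_j)\|=|y|,$$
using new variables and padding with zeros if necessary.

Let $z_1,\dots,z_l$ now denote all variables introduced so far. With $w_0=0$ and new variables $w_1,\dots,w_l$, append the equations $\|(w_{j-1},z_j)\|=|w_j|$ for $j=1,\dots,l$. Give the $j$th of these weight $j$, and give all earlier equations weight zero. Then
$$q=\sum_{j=1}^l jz_j^2+\sum_{j=1}^{l-1}w_j^2-lw_l^2$$
has the required inertia.

The common zeros of the forms are exactly the vectors that extend to solutions of this system. If such a vector is zero, all added variables vanish. This proves (a).

(b) Let the vertices be $1,\dots,N$, and put $\Delta=\operatorname{diag}(1,\dots,N)$. Use variables $t,y\in\mathbb R$ and $z^{(j)}\in\mathbb R^N$, $\mu_j\in\mathbb R$ for $j=1,\dots,\kappa$. For every $j$, impose

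$$\|z^{(j)}\|=|t|,\qquad \|\Delta z^{(j)}\|=|\mu_j|,\qquad \|z^{(j)}+\Delta z^{(j)}\|=|t+\mu_j|. \tag{5.5}$$

Add the single equation

$$\Big\|\Big(\sum_a z^{(j)}_a-t\Big)_{j=1}^{\kappa}\Big\|=0. \tag{5.6}$$

Let $T$ be the set of tuples $(j,l,a,b)$ with $j<l$ and with vertices $a,b$ equal or nonadjacent. Impose

$$\big\|(z^{(j)}_a+z^{(l)}_b)_T\big\|=|y|,\qquad \big\|(z^{(j)}_a-z^{(l)}_b)_T\big\|=|y|. \tag{5.7}$$

Finally, require the norm of the vector of all these variables to equal $|y_0|$, where $y_0$ is new. Give this equation weight one and the others weight zero. We obtain a norm system with $3\kappa+4$ equations.

If $t=0$, all variables vanish. Otherwise, scale so that $t=1$. Equations (5.5) give $\langle z^{(j)},\Delta z^{(j)}\rangle=\mu_j$, and hence
$$\|\Delta z^{(j)}-\mu_jz^{(j)}\|^2=\mu_j^2-2\mu_j^2+\mu_j^2=0.$$
The eigenvalues of $\Delta$ are distinct. Together with (5.6), this shows that $z^{(j)}$ is the coordinate vector of some vertex $a_j$.

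Subtracting the squares in (5.7) gives $\sum_Tz^{(j)}_az^{(l)}_b=0$. This says that $a_1,\dots,a_\kappa$ are distinct and pairwise adjacent. Conversely, a clique gives a solution with $t=1$ and $\mu_j=a_j$.

(c) Use a variable $t$, a variable $z_j$ for each Boolean variable, and two variables $y_c,y_c'$ for each clause $c$. Require each variable other than $t$ to have absolute value $|t|$, and give these equations weight one. Their weighted sum has the required inertia.

Represent literals by $\pm z_j$. For a clause with literals $l_1,l_2,l_3$, impose with weight zero
$$|l_1+l_2+l_3+y_c+y_c'-t|=0.$$
A nonzero solution can be scaled to $t=1$, and then all variables are $\pm1$. Suitable $y_c,y_c'$ exist exactly when $l_1+l_2+l_3\ne-3$, that is, when the clause is satisfied. □

**Theorem 5.4.** *Consider the problem of deciding unique solvability of (1.2) for rational data. The following statements hold, and they remain true for (1.1) with $A$ restricted to Class I, or to Class II.*

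(a) *The problem is $\forall\mathbb R$-complete, even if every factor of $\mathcal K$ is $\mathcal K^3$.*

(b) *For each fixed $s$, the problem is coNP-complete.*

(c) *Assume ETH. There is no algorithm with running time $f(s)L^{o(s)}$ for a computable function $f$, even when $p=0$. There is no algorithm with running time $2^{o(p)}L^{O(1)}$, even when $s=0$.*

*Under ETH, the factor $2^{O(k)}$ in Theorem 4.3 also cannot be replaced by $2^{o(k)}$.*

*Proof.* (a) Lemma 3.1 and Theorem 3.2(a) express unique solvability by a universal sentence of polynomial length. The problem in Lemma 5.3(a) is $\exists\mathbb R$-complete [19, Lemma 3.9]. Lemma 5.2 reduces it to the failure of unique solvability.

(b) Membership was proved in Theorem 4.2. Hardness for $s=0$ follows from Lemmas 5.3(c) and 5.2. For other $s$, append $s$ uncoupled factors $\mathcal K^3$ on which $A=2I$. This changes neither the answer nor the class of $A$.

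(c) Under ETH, cliques of size $\kappa$ cannot be detected in time $f(\kappa)N^{o(\kappa)}$ for any computable $f$ [5]. Lemmas 5.3(b) and 5.2 produce instances with $p=0$, $s=6\kappa+8$ and $L=N^{O(1)}$. This gives the first bound.

Under ETH, 3-SAT cannot be solved in time $2^{o(N+N')}$ [11]. Lemmas 5.3(c) and 5.2 produce instances with $s=0$ and $p=O(N+N')$, which gives the second bound. In Class I, these instances also satisfy the hypothesis of Theorem 4.3 with $k=O(N+N')$. This proves the last assertion. □

**Remark 5.5.** Without the restrictions on singular values, the case $s=0$ of part (b) is essentially Coxson's theorem [6]. In that case a sign pattern certifies the failure of unique solvability. By part (a), failure over products of $\mathcal K^3$ does not in general have polynomial-size certificates verifiable in polynomial time, unless $\mathrm{NP}=\exists\mathbb R$.

**Remark 5.6.** A matrix $M$ has the GUS-property on $\mathcal K$ exactly when $x\mapsto Mx_+-x_-$ is bijective. This map is $F$ with $A=\frac12(M+I)$ and $B=\frac12(M-I)$. Theorem 4.2 thus decides the GUS-property of a rational matrix in polynomial time on any fixed number of second-order cones. The matrices $M$ in the proof of Lemma 5.2 are monotone by (5.2). Hence the general problem is $\forall\mathbb R$-complete even for monotone matrices.

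## 6. Concluding remarks

For a fixed number of second-order cones and rational data, the singular value condition (1.3) can be replaced by an exact condition without giving up polynomial-time verification. For arbitrary products, equation (1.1) behaves in three different ways:

* If $\sigma_{\min}(A)>1$, it is always uniquely solvable.
* If $\sigma_{\min}(A)=1$ with multiplicity $k$, unique solvability is decidable in time $2^{O(k)}L^{O(1)}$.
* If a single singular value may fall below $1$, the question is $\forall\mathbb R$-complete.

Our algorithm uses exact computation with algebraic numbers, and we make no claim about its practical speed. A numerically efficient version for two or three large cones would be useful. We also do not know whether the running time can be made polynomial in $L$ and $\prod_i(2n_i)$, which would improve Theorem 4.2 when many small cones are combined with a few large ones.
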